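# When Reused Sources Act Like Fresh Ones: Cyclic Order, Closeness and Downstream Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minima with equal pretraining loss can differ downstream, and the Nexus optimizer of Chen et al. aims at those where the minimizers of the $K$ data sources lie close together. We show that the order in which sources are visited can make this selection. We study SGD and normalized SGD on i.i.d. sources over a bounded domain. The losses are smooth and may be nonconvex, but each must become strongly convex after adding a quadratic form of bounded trace.

First, after any number of epochs, the model has exactly the law of one trained on ever-fresh sources with perturbed steps. In the limit of high-dimensional sources, the mean perturbation is $e^{-\Omega(K)}$ for a cyclic order, $\tilde O(1/K^2)$ for reshuffling and $\tilde O(1/K)$ for sampling with replacement, and we give lower bounds of the same form. Second, when steps are small and a cycle outlasts the optimizer's memory, cyclic training on high-dimensional sources tracks gradient descent on the *downstream* loss, up to a third-derivative term. That term vanishes for quadratic basins of equal curvature, where the implicit regularizer is closeness with an explicit coefficient. Third, on a quadratic example with downstream curvature $\vartheta$ and dimension tending to infinity, cyclic SGD needs $O(\log(1/\vartheta))$ sources to halve the downstream loss. Reshuffling needs $\Omega(\vartheta^{-1/2})$ and sampling with replacement needs $\Omega(1/\vartheta)$.

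## 1 Introduction

Pretraining sees finitely many data sources, and its product is judged on new ones. The pretraining loss does not settle how well this transfer goes [1, 2]. Chen et al. [1] give a geometric account. In a quadratic basin with curvature $a$, the expected downstream loss exceeds the expected pretraining loss by $a\sigma^2/K$. Here $\sigma^2$ is the variance of the source minimizers, which they call **closeness**. Their Nexus optimizer is designed to reach **common minima**, where $\sigma^2=0$. They analyze one update by Taylor expansion, and leave open whether a method without significant overhead can get there.

This raises a more basic question: *Can an optimizer that only sees $K$ sources follow the downstream loss in directions where the pretraining loss is flat?* With a new source at every step, SGD would have unbiased downstream gradients. The difficulty is that the signal has size $1/K$, which is also the size of the bias caused by reusing sources. Existing time-uniform generalization bounds [3, 4, 5] have errors of at least this order, so they cannot resolve it.

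Our observation is that training can forget most of what it learned from a source before that source returns. We assume smooth losses on a bounded domain whose failure of strong convexity has bounded trace, and we prove the following.

- **Reused sources simulate fresh ones (Theorems 2.3 and 2.4).** The simulation error does not grow with the number of epochs or parameters. For high-dimensional sources in cyclic order it is exponentially small in $K$, and no data-independent order achieves faster than exponential decay.
- **Cyclic training descends the downstream loss (Section 3).** This needs small steps, a long enough cycle and a Lipschitz downstream Hessian, and it holds up to a third-derivative term. For a smooth family of the basins in [1], the run approaches stationary points of the expected pretraining loss plus $a\sigma^2/(2K)$. Under growth conditions it converges locally to a common minimum.
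- **The order gives an exponential separation (Theorem 4.1).** In a high-dimensional example where all basins have the same pretraining loss, cyclic training removes almost all of the downstream gap. Nexus with its original sampling rule and an SGD outer step does not.

The method is the Nexus update with outer step one and a fixed order. It uses one gradient per step and no auxiliary model.

## 2 Reused Sources Can Simulate Fresh Ones

### 2.1 Problem Formulation

A source $z\sim\mathcal P$ has a twice continuously differentiable loss $\mathcal L_z$ on a compact convex set $\Theta\subset\mathbb R^d$ of diameter $R$. The pretraining sources $z_1,\dots,z_K$, with $K\ge2$, are i.i.d. Define
$$\mathcal L_{\rm train}=\frac1K\sum_{k=1}^K\mathcal L_{z_k},\qquad \mathcal L=\mathbb E_{z\sim\mathcal P}\,\mathcal L_z,\qquad \xi_z=\nabla\mathcal L_z-\nabla\mathcal L .$$
As in [1], a downstream task is a new draw from $\mathcal P$, so $\mathcal L$ is the expected downstream loss.

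An *order* is a possibly random sequence $i_0,i_1,\ldots\in\{1,\dots,K\}$ that is independent of the sources. From a fixed $\theta_0$, we train by
$$\theta_{t+1}=\Psi_{z_{i_t}}(\theta_t),\qquad \Psi_z(\theta)=\theta-\gamma\,\frac{\nabla\mathcal L_z(\theta)}{\max(\|\nabla\mathcal L_z(\theta)\|,\tau)} .\tag{1}$$
Here $\tau>0$, and we write $\alpha=\gamma/\tau$. When gradient norms exceed $\tau$, this is the normalized inner step of Nexus. When they stay below $\tau$, it is SGD with step size $\alpha$. We call the choice $i_t=1+(t\bmod K)$ **Cyclic Nexus**.

**Assumption 2.1 (Few Weak Directions).** There are $0<\lambda\le\beta$, $G\ge\tau$ and $p\ge1$ with the following property. Each source has a matrix $A_z$, measurable in $z$ and independent of $\theta$, such that on $\Theta$
$$\|\nabla\mathcal L_z\|\le G,\qquad \lambda I\preceq\nabla^2\mathcal L_z+A_z\preceq\beta I,\qquad 0\preceq A_z\preceq\beta I,\qquad \operatorname{tr}A_z\le\beta p .$$
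The step size satisfies $\alpha\le1/(2\beta)$.

Thus $p$ is the effective number of flat or negatively curved directions, and these directions may differ across sources. Two-layer networks with weight decay and a fixed output layer satisfy the assumption with $p$ independent of width and input dimension (Appendix A.3). The remaining directions are forgotten on the time scale
$$\ell=\frac{2G}{\gamma\lambda},$$
which we call the *memory length*.

**Assumption 2.2 (Concentration).** For every $\theta\in\Theta$ and every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$, the variable $Y=\varphi(\nabla\mathcal L_z(\theta))$ satisfies $\mathbb E e^{s(Y-\mathbb EY)}\le e^{s^2v/2}$ for all real $s$.

This always holds with $v=G^2$, by Hoeffding's lemma. It holds with $v=O(1/D)$ when the gradient is a Lipschitz function of a uniform point on the unit sphere of $\mathbb R^D$ [6]. By *high-dimensional sources* we mean that $v$ is small. Their gradients may still disagree by a constant amount in norm.

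### 2.2 Cyclic Order Makes Reuse Almost Free

Let $z\sim\mathcal P$ be independent of the run, and let $W_1$ be the Wasserstein distance. The **simulation error** is
$$\mathrm{Err}_T=\frac1T\sum_{t<T}W_1\big(\mathrm{Law}(\theta_{t+1}),\ \mathrm{Law}(\Psi_z(\theta_t))\big).$$
Call step $t$ a *repeat* if $i_t$ occurs among the preceding $2N-1$ indices. Let $r_N$ be the expected fraction of repeats among the first $T$ steps.

**Theorem 2.3 (Simulation of Fresh Sources, Proof in Appendix B.2).** *Suppose Assumptions 2.1 and 2.2 hold and every $\Psi_z$ maps $\Theta$ into itself. For every order and all integers $N,T\ge1$,*
$$\mathrm{Err}_T\le 2\alpha\sqrt{v\Big(10\alpha\beta p+\frac1N\Big)}+18R\sqrt{pN}\,e^{-N/\ell}+2\gamma\,r_N .\tag{2}$$
*Moreover, there is a process $\theta'_{t+1}=\Psi_{z'_t}(\theta'_t)+e_t$, with each $z'_t\sim\mathcal P$ independent of the past, such that $\theta'_t$ has the same law as $\theta_t$ for every $t$ and $\frac1T\sum_{t<T}\mathbb E\|e_t\|=\mathrm{Err}_T$.*

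Only the last term of (2) depends on the order. Take $2N\le K$, fix the other parameters and let $v\to0$. Choosing $N$ of order $\ell\log K$ in the first two rows, and $N=\lfloor K/2\rfloor$ in the third, gives:

| Order | $r_N$ | Simulation error |
|---|---|---|
| With replacement | $\le 2N/K$ | $O(\log K/K)$ |
| Reshuffled every epoch | $\le 2N^2/K^2$ | $O(\log^2K/K^2)$ |
| Cyclic | $0$ | $e^{-\Omega(K)}$ |

**Intuitive Understanding.** After many epochs the model depends on every source, and in the weak directions this dependence need not decay. Consider a guesser who does not know the weights. It starts anywhere, replays the most recent sources, and adds random noise in the weak directions. The other directions synchronize on their own, so its chance of landing near the true trajectory depends on $p$ and not on $d$. The next source is fresh to the guesser. Hence an event that is unlikely enough for a fresh source is also unlikely on the true run.

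### 2.3 No Order Forgets Faster

**Theorem 2.4 (Lower Bounds, Proof in Appendix B.3).** *Let $\mathcal L_z(\theta)=\frac12\|\theta-z\|^2$ with $z$ uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Run SGD from $0$ with step size $\alpha\le1/2$. Then $\liminf_T\mathrm{Err}_T$ is at least*

- *$\alpha(1-\alpha)/K$ for sampling with replacement,*
- *$\alpha^2(1-\alpha)/K^2$ for reshuffling,*
- *$\alpha^2(1-\alpha)^K$ for every order.*

This problem satisfies the hypotheses of Theorem 2.3 on the unit ball with $v=O(1/d)$. So the first two rates in the table are tight up to logarithms, and the third up to the constant in the exponent.

## 3 Cyclic Nexus: Descending the Downstream Loss

### 3.1 The Trajectory Follows Downstream Gradient Descent

**Motivation.** Even on fresh sources, the iterates fluctuate by order $\sqrt\alpha$, which can hide a signal of size $1/K$. We therefore separate the trajectory into a fluctuation and a slowly moving center. Write $B=\mathbb E A_z/\beta$. This matrix picks out the weak directions.

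**Assumption 3.1 (Variation of Curvature).** The Hessian $\nabla^2\mathcal L$ is $\rho$-Lipschitz on $\Theta$. For some $\rho_\perp\in[0,\rho]$ and all $\theta,\theta-n\in\Theta$,
$$\big\|\big(\nabla^2\mathcal L(\theta)-\nabla^2\mathcal L(\theta-n)\big)n\big\|\le\rho_\perp\|n\|^2+\rho\|Bn\|\,\|n\| .$$

The inequality always holds with $\rho_\perp=\rho$. It holds with $\rho_\perp=0$ when $\mathcal L$ is quadratic, and also for the nonconvex model of Section 3.2.

Let $\Theta^\circ$ be the set of points whose closed unit ball lies in $\Theta$. Put $\mathcal L^*=\min_\Theta\mathcal L$ and $\Delta_0=\mathcal L(\theta_0)-\mathcal L^*$. For $\delta\in(0,1)$, define
$$\varepsilon=\sqrt{v\big(p+\alpha pK+\log(K/\delta)\big)}+\sqrt{pK}\,e^{-K/(3\ell)} .\tag{3}$$
From now on, $c$ and $C$ denote positive constants that depend only on $\lambda,\beta,G,\tau,R,\rho$.

**Theorem 3.2 (Downstream Descent, Proof in Appendix B.4).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, and $\alpha,\varepsilon\le c$. With probability at least $1-\delta$, Cyclic Nexus has a sequence of centers $\tilde\theta_t$ with the following properties, simultaneously for all $T$ such that $\theta_0,\dots,\theta_{T-1}\in\Theta^\circ$. For $t<T$,*
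$$\|\theta_t-\tilde\theta_t\|^2\le C(\alpha+\varepsilon),\qquad \tilde\theta_{t+1}=\tilde\theta_t-\alpha_t\big(\nabla\mathcal L(\tilde\theta_t)+e_t\big),$$
*where $\alpha_t\in[\gamma/G,\alpha]$ is the effective step size in (1). Writing $\xi_t=\xi_{z_{i_t}}(\theta_t)$,*
$$\frac1T\sum_{t<T}\Big(\|\nabla\mathcal L(\tilde\theta_t)\|^2+\|e_t\|^2+\|B(\theta_t-\tilde\theta_t)\|^2\Big)\le C\Big(\frac{\Delta_0}{\alpha T}+\varepsilon^2+\frac{\rho_\perp^2\alpha^2}{T}\sum_{t<T}\|\xi_t\|^4\Big).\tag{4}$$

The centers are a device of the analysis. The third term on the left of (4) says that the actual iterates agree with them in the weak directions. If $K\ge C\ell\log(pK)$ and $v$ is small enough, then $\varepsilon$ is far below $1/K$.

### 3.2 Closeness Is the Implicit Regularizer

We now index the quadratic basins of [1, Theorem 2.1] by a continuous parameter $x\in\mathbb R^p$, so that training can move between them. Let $\theta=(x,y)$ and
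$$\mathcal L_z(x,y)=\frac a2\|y-m_z(x)\|^2+c_0(x).\tag{5}$$
The closeness of basin $x$ is $\sigma^2(x)=\mathbb E\|m_z(x)-\mathbb Em_z(x)\|^2$. Its expected pretraining loss is $V_{\rm train}(x)=\mathbb E\min_y\mathcal L_{\rm train}(x,y)$.

**Corollary 3.3 (Closeness Regularization, Proof in Appendix B.5).** *In (5), let $m_z$, $c_0$ and their derivatives up to order three be uniformly bounded, and let Assumption 2.2 hold. Allow $c$ and $C$ to depend also on these bounds and on $a$. If $\alpha,\varepsilon\le c$, then with probability at least $1-\delta$, as long as the iterates $(x_t,y_t)$ of Cyclic Nexus stay in $\Theta^\circ$,*
$$\frac1T\sum_{t<T}\Big\|\nabla\Big(V_{\rm train}+\frac{a}{2K}\,\sigma^2\Big)(x_t)\Big\|^2\le C\Big(\frac1{\alpha T}+\varepsilon^2\Big).$$

The coefficient $a/(2K)$ does not depend on the step size. The regularized objective is exactly the best downstream loss available in basin $x$. When all basins have the same expected pretraining loss and $\varepsilon\ll1/K$, the run approaches stationary points of closeness itself.

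### 3.3 Convergence to a Common Minimum

The last term of (4) is of fourth order in the disagreement between sources. Near a common minimum it is therefore harmless, even when curvature varies.

**Theorem 3.4 (Common Minima Attract Cyclic Nexus, Proof in Appendix B.5).** *In the setting of Theorem 3.2, suppose there are $\mu\in(0,1]$ and $b>0$ such that, on $\Theta$ and for every $z$,*
$$\|\nabla\mathcal L\|^2\ge\mu(\mathcal L-\mathcal L^*),\qquad \|\xi_z\|^2\le b(\mathcal L-\mathcal L^*).$$
*Suppose also that $(\rho_\perp\alpha b)^2(\Delta_0+\varepsilon^2/\mu)\le c\mu$. On the event of Theorem 3.2, as long as the iterates stay in $\Theta^\circ$,*
$$\mathcal L(\theta_t)-\mathcal L^*\le C(1+\alpha b)\Big(e^{-c\alpha\mu t}\Delta_0+\frac{\varepsilon^2}{\mu}\Big)+C\varepsilon .$$

The condition on $\xi_z$ says that all source gradients agree at the downstream optimum. The guarantee concerns the actual last iterate. It permits $\mu\ll1/K$, where the pretraining loss can slope away from the common minimum.

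## 4 Discussions

### 4.1 An Exponential Separation Between Orders

**Settings.** Let $z$ be uniform on the unit sphere of $\mathbb R^D$, let $\vartheta\in(0,1/2]$, and consider
$$\mathcal L_z(x,y)=\tfrac12\|y\|^2-x\langle z,y\rangle+\tfrac\vartheta2x^2,\qquad \mathcal L(x,y)=\tfrac12\|y\|^2+\tfrac\vartheta2x^2\tag{6}$$
on $\mathbb R\times\mathbb R^D$. This is (5) with $a=1$ and $m_z(x)=xz$. The closeness is $x^2$, and the sources share a minimizer in the basin $x=0$. We start at $(1,0)$, where the downstream loss is $\vartheta/2$.

**Theorem 4.1 (Number of Sources Needed, Proof in Appendix B.6).** *For the losses (6):*

1. ***Cyclic.** Run plain SGD, or (1) with $\tau\le8$. Define $\varepsilon$ by (3) with $p=1$ and $v=O(1/D)$. If $\alpha\le c$ and $\varepsilon\le c\vartheta$, then with probability at least $1-\delta$,*
$$\mathcal L(\theta_t)\le C\big(e^{-c\alpha\vartheta t}+\varepsilon/\vartheta\big)\quad\text{for all }t.$$
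2. ***With replacement.** Run plain SGD or (1), with any $\alpha\le1/2$. If $K\le1/\vartheta$, then $\lim_{D\to\infty}\mathbb E\mathcal L(\theta_T)\ge\vartheta/4$ for every $T$. The same holds for two-loop Nexus with any inner length and an outer SGD step in $(0,1]$.*
3. ***Reshuffled.** Run plain SGD with any $\alpha\le1/2$. If $K\le(2\vartheta)^{-1/2}$, then $\lim_{D\to\infty}\mathbb E\mathcal L(\theta_T)\ge\vartheta/4$ at the end $T$ of every epoch.*

**Results.** With a small constant step size and large $D$, the cyclic order halves the downstream loss using $O(\log(1/\vartheta))$ sources. The other two orders need polynomially many, for every constant step size up to $1/2$.

**Equal Pretraining Loss.** Take $\vartheta=1/K$. Then $V_{\rm train}\equiv0$, while the pretraining minimizer in basin $x$ has expected downstream loss $x^2/K$. For large $K$ and $D\to\infty$, Cyclic Nexus drives the downstream loss to $e^{-\Omega(K)}$. Its pretraining loss is also within $e^{-\Omega(K)}$ of the shared value $0$, since $|\mathcal L_z|\le2K\mathcal L$. With replacement, the expected downstream loss stays at least $1/(4K)$.

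### 4.2 Closeness and Flatness

Chen et al. observe that Nexus lowers sharpness as well as closeness, and leave their separate roles open. Equation (4) separates them in our setting. The term containing $\rho_\perp$ bounds the drift caused by noise acting on third derivatives. This is the known flatness mechanism of SGD [7, 8], and it is present with fresh sources too. The closeness effect remains when $\rho_\perp=0$. In example (6), changing only the order switches it on or off.

## 5 Conclusion and Limitation

When few directions are weak and the sources are high-dimensional, a cycle longer than the optimizer's memory behaves like a stream of fresh sources for any training length. Among quadratic basins of equal curvature, closeness regularization then follows without an explicit penalty.

**Limitations.** The number of sources must exceed the memory length, which is at least of the order of the condition number $\beta/\lambda$. The matrix $A_z$ must work on the whole domain, and we have not verified this with small $p$ for deep networks. The positive results use outer step one and do not cover AdamW or Muon. The lower bounds in Theorem 4.1 take $D\to\infty$ at a fixed horizon. We ran no experiments, and we do not claim that this mechanism explains the benchmark gains in [1].

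## References

[1] H. Chen, H. Zhang, X. Li, Y. Dong, K. Shen, J. Zhu. Nexus: Same pretraining loss, better downstream generalization via common minima. arXiv:2604.09258, 2026.

[2] H. Liu, S. M. Xie, Z. Li, T. Ma. Same pre-training loss, better downstream: Implicit bias matters for language models. ICML, 2023.

[3] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.

[4] S. Park, U. Şimşekli, M. A. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. NeurIPS, 2022.

[5] L. Zhu, M. Gürbüzbalaban, A. Raj, U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. NeurIPS, 2023.

[6] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[7] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[8] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR, 2022.

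[9] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[10] S. L. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[11] P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.

[12] P. Nakkiran, B. Neyshabur, H. Sedghi. The deep bootstrap framework. ICLR, 2021.

[13] C. De Sa, T. D. Ahle, Y. Bulatov, C. Ré. Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

[14] G. Neu, G. K. Dziugaite, M. Haghifam, D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.

[15] G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim., 2004.

[16] N. Nisan, D. Zuckerman. Randomness is linear in space. J. Comput. Syst. Sci., 1996.

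# Appendix

## A Preliminaries

### A.1 Related Work

**Implicit Bias of Sequential Updates.** Second-order expansions link sequential steps to gradient alignment and gradient variance [1, 9, 10]. The closest result is due to Beneventano [11], who finds that an epoch without replacement locally adds a step on a Hessian-weighted gradient covariance. These results describe a local drift in terms of the training losses. We relate the whole trajectory to the downstream loss. The correction $a\sigma^2/(2K)$ is classical in statistics: it is half of the optimism estimated by Takeuchi's information criterion.

**Data Reuse.** Nakkiran et al. [12] observe empirically that multi-epoch training tracks training on fresh data until the training loss converges. Time-uniform generalization bounds are known under strong convexity [3], with injected noise [5], and for piecewise strongly convex losses [4]. They control the gap between training and test loss, which is of order $1/K$ even for quadratics. De Sa et al. [13] obtain a constant-factor advantage for a fixed order in interpolating least squares. We know of no earlier exponential separation between these orders in the number of sources needed.

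**Techniques.** Park et al. [4] use contraction to describe the iterates through recent samples, with bounds that are the same for every order. We build on that idea. Noise that appears only in the analysis is used in [14], and our log-determinant cost parallels data-rate theorems in control [15]. Subtracting a linear noise process from SGD follows [7]. The general principle resembles the recycling of random bits by algorithms with little memory [16].

### A.2 Notations

Norms are Euclidean for vectors and spectral for matrices. The map $\Pi$ is the projection onto $\Theta$. The proofs use
$$h=10\alpha\beta p\le5p,\qquad \eta_N=6R\sqrt{pN}\,e^{-N/\ell}.$$

### A.3 Assumptions

**Two-layer networks.** Let a source be a distribution of examples $(u,o)$ with $\|u\|\le1$, and let
$$\mathcal L_z(W)=\mathbb E_{(u,o)\sim z}\,l\big(\langle w,\phi(Wu)\rangle,o\big)+\lambda\|W\|_F^2 .$$
Assume that $w$ is fixed with $\|w\|\le1$, that $|\phi'|,|\phi''|,|l'|\le1$, and that $0\le l''\le1$.

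The Hessian is the sum of $2\lambda I$, a Gauss–Newton term between $0$ and $I$, and a term between $-D_z$ and $D_z$, where $D_z=\operatorname{diag}|w|\otimes\mathbb E uu^\top$. Since $\|D_z\|_F\le1$, the positive part $A_z=(D_z-\lambda I)_+$ has trace at most $1/(4\lambda)$. The curvature conditions in Assumption 2.1 therefore hold with $\beta=2\lambda+3$ and $p=\max(1,1/(12\lambda))$. The ball $\|W\|_F\le1/(2\lambda)$ is invariant under (1), and gradient norms on it are at most $2$.

## B Proofs of Main Theorems

### B.1 Guessing the Trajectory

**Lemma B.1.** *Under Assumption 2.1, for each $z$ and $\theta'\in\Theta$ there is a symmetric matrix $M=M_z(\theta')\succeq I$ with $\log\det M\le h$ and*
$$\|M^{-1}(\Psi_z(\theta)-\Psi_z(\theta'))\|\le e^{-1/\ell}\|\theta-\theta'\|\quad\text{for all }\theta\in\Theta .$$

*Proof.* Let $g,g'$ be the gradients of $\mathcal L_z$ at $\theta,\theta'$. Put $\nu=\max(\|g\|,\tau)$ and define $\nu'$ likewise. Set $u=g'/\nu'$, $A=A_z$ and $\bar\alpha=\gamma/\nu\in[\gamma/G,\alpha]$.

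Since $|\nu-\nu'|\le\|g-g'\|$, we have $\nu-\nu'=w^\top(g-g')$ for some $\|w\|\le1$. Hence
$$g/\nu-g'/\nu'=(I-uw^\top)(g-g')/\nu .$$
Averaging the Hessian along the segment gives $g-g'=(P-A)(\theta-\theta')$ with $\lambda I\preceq P\preceq\beta I$. Therefore
$$\Psi_z(\theta)-\Psi_z(\theta')=Y(\theta-\theta'),\qquad Y=I-\bar\alpha(I-uw^\top)(P-A).$$

For any vector $q$, let $s=u^\top q$ and $q'=q-sw$, so that $Y^\top q=q-\bar\alpha(P-A)q'$. We have
$$-2q^\top Pq'\le-q^\top Pq-q'^\top Pq'+\beta s^2,\qquad 2q^\top Aq'\le q^\top Aq+q'^\top Aq',$$
$$\bar\alpha\|(P-A)q'\|^2\le q'^\top Pq'+q'^\top Aq',\qquad q'^\top Aq'\le2q^\top Aq+2\beta s^2 .$$
The third inequality uses $2\bar\alpha\beta\le1$. Expanding $\|Y^\top q\|^2$ and applying these bounds gives
$$YY^\top\preceq(1-\bar\alpha\lambda)I+5\bar\alpha(A+\beta uu^\top).$$

Define $M^2=I+10\alpha(A+\beta uu^\top)$, which does not depend on $\theta$. Since $1-\bar\alpha\lambda\le e^{-2/\ell}$ and $e^{-2/\ell}\ge1/2$, we get $YY^\top\preceq e^{-2/\ell}M^2$. This proves the norm bound. Finally, $\log\det M\le5\alpha(\beta p+\beta)\le h$. ∎

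Fix indices $j_0,\dots,j_{2N-1}$. A *run* is any sequence $\theta_0,\dots,\theta_{2N-1}\in\Theta$ with $\theta_{t+1}=\Psi_{z_{j_t}}(\theta_t)$. Its starting point may depend arbitrarily on all $K$ sources.

**Lemma B.2.** *Let Assumption 2.1 hold. Let $\mathcal I\subseteq\{N,\dots,2N-1\}$ consist of times $t$ with $j_t\notin\{j_0,\dots,j_{t-1}\}$. For $t\in\mathcal I$, let $f_t(\theta_N,\dots,\theta_t;z_{j_N},\dots,z_{j_t})$ be measurable and satisfy two conditions:*

- *It is $\Lambda$-Lipschitz in the iterates, for the distance $\max_s\|\theta_s-\theta'_s\|$.*
- *With all other arguments fixed, $\mathbb E_{z_{j_t}\sim\mathcal P}\,e^{f_t}\le1$.*

*Then there is a function $S$ of the sources with $\mathbb Ee^S\le1$ such that every run satisfies*
$$\sum_{t\in\mathcal I}f_t\le S+2Nh+1+|\mathcal I|\Lambda\eta_N .$$

*Proof.* **Step 1: The Guesser.** Put $s_t=Re^{-t/\ell}$. From a fixed $\hat\theta_0\in\Theta$, define
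$$\hat\theta_{t+1}=\Pi\big(\Psi_{z_{j_t}}(\hat\theta_t)+s_{t+1}(M_t^2-I)^{1/2}\zeta_t\big),\qquad M_t=M_{z_{j_t}}(\hat\theta_t),$$
where the $\zeta_t$ are independent standard Gaussian vectors. Let $\hat f_t$ be $f_t$ evaluated on this sequence, and set
$$S=\log\mathbb E_\zeta\exp\sum_{t\in\mathcal I}\hat f_t .$$
For $t\in\mathcal I$, the source $z_{j_t}$ is independent of everything used before time $t$. The tower property gives $\mathbb Ee^S\le1$.

**Step 2: The Chance of Tracking a Given Run.** Fix the sources and a run. For a standard Gaussian $\zeta$, a vector $q$ and $M\succeq I$, Gaussian integration gives
$$\mathbb E\exp\Big(-\frac{\|q-s(M^2-I)^{1/2}\zeta\|^2}{2s^2}\Big)=\frac1{\det M}\exp\Big(-\frac{\|M^{-1}q\|^2}{2s^2}\Big).$$
Let $\psi_t=\exp(-\|\theta_t-\hat\theta_t\|^2/(2s_t^2))$. Projection cannot increase the distance to $\theta_{t+1}\in\Theta$. So Lemma B.1 yields
$$\mathbb E_{\zeta_t}\psi_{t+1}\ge e^{-h}\psi_t,\qquad \psi_0\ge e^{-1/2}.$$

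Let $\mathcal A_t$ be the event that $\|\theta_s-\hat\theta_s\|\le\eta_N$ for all $N\le s\le t$. At a time $t\ge N$ where this distance bound fails, $\psi_t\le e^{-18pN}$. Consequently,
$$\mathbb E_\zeta[\psi_{t+1}1_{\mathcal A_{t+1}}]\ge e^{-h}\,\mathbb E_\zeta[\psi_t1_{\mathcal A_t}]-e^{-18pN}\,1_{\{t+1\ge N\}} .$$
Since $h\le5p$, we have $Ne^{-18pN}\le e^{-2Nh-2}$. Iterating and using $\psi_t\le1$,
$$\mathbb P_\zeta(\mathcal A_{2N-1})\ge e^{-2Nh}\big(e^{-1/2}-e^{-2}\big)\ge e^{-2Nh-1}.$$

**Step 3: Comparison.** On $\mathcal A_{2N-1}$ we have $\hat f_t\ge f_t-\Lambda\eta_N$. Hence
$$e^S\ge e^{-2Nh-1}\exp\Big(\sum_{t\in\mathcal I}f_t-|\mathcal I|\Lambda\eta_N\Big).$$
The variable $S$ does not depend on the run, so this proves the lemma. ∎

### B.2 Proof of Theorem 2.3

**Step 1: Duality.** By Kantorovich duality, there are deterministic 1-Lipschitz functions $U_t$ such that the $t$-th term of $\mathrm{Err}_T$ equals $\mathbb E\,D_t(\theta_t,z_{i_t})$, where
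$$D_t(\theta,z)=U_t(\Psi_z(\theta))-\mathbb E_{z'}U_t(\Psi_{z'}(\theta)).$$
The displacement in (1) is an $\alpha$-Lipschitz function of the gradient and has norm at most $\gamma$. Thus $|D_t|\le2\gamma$, and $D_t$ is 3-Lipschitz in $\theta$. By Assumption 2.2, for each $s>0$ the function $f_t=sD_t-s^2\alpha^2v/2$ satisfies the conditions of Lemma B.2 with $\Lambda=3s$.

**Step 2: Summing over Blocks.** Condition on the order. Each repeat contributes at most $2\gamma$. A step $t<N$ that is not a repeat uses a new source and contributes zero in expectation.

For $k\ge1$, apply Lemma B.2 to the steps $[(k-1)N,(k+1)N)$. Take for $\mathcal I$ the steps of the second half that precede $T$ and are not repeats. Since $\mathbb ES\le0$, these steps contribute at most
$$\frac{2Nh+1}{s}+\frac{Ns\alpha^2v}{2}+3N\eta_N .$$
For the best $s$, this is at most $2N\alpha\sqrt{v(h+1/N)}+3N\eta_N$. At most $T/N$ values of $k$ are needed, which proves (2).

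**Step 3: The Fresh Process.** Set $\theta'_0=\theta_0$. Given $\theta'_t$, draw a fresh $z'_t$. Then draw $\theta'_{t+1}$ conditionally on $\Psi_{z'_t}(\theta'_t)$, using an optimal coupling of $\mathrm{Law}(\Psi_z(\theta_t))$ and $\mathrm{Law}(\theta_{t+1})$. Induction gives the stated laws and the stated mean of $\|e_t\|$. ∎

**Repeat Rates.** With replacement, a union bound gives $r_N\le2N/K$. Under reshuffling with $2N\le K$, position $j\ge0$ of any epoch after the first is a repeat with probability $(2N-1-j)_+/K$. Summing gives $r_N\le2N^2/K^2$. A cyclic order has no repeats when $2N\le K$.

### B.3 Proof of Theorem 2.4

Here $\theta_t=\alpha\sum_{j=1}^t(1-\alpha)^{j-1}z_{i_{t-j}}$. For a fresh $z$,
$$\mathbb E\|\theta_{t+1}\|^2-\mathbb E\|\Psi_z(\theta_t)\|^2=2\alpha(1-\alpha)\,\mathbb E\langle\theta_t,z_{i_t}\rangle=2\alpha^2\sum_{j=1}^t(1-\alpha)^j\,\mathbb P(i_{t-j}=i_t).$$
The squared norm is 2-Lipschitz on the unit ball, so half of this quantity bounds the $t$-th Wasserstein distance from below.

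With replacement, every probability equals $1/K$. Under reshuffling, the probability for $j=1$ equals $1/K$ once per epoch. These give the first two bounds.

For a general order, at least $T-K$ of the first $T$ steps reuse a source. Their gaps since the previous use sum to at most $KT$. By Jensen's inequality, for $T>K$,
$$\mathrm{Err}_T\ge\alpha^2\,\frac{T-K}{T}\,(1-\alpha)^{KT/(T-K)} .$$
Letting $T\to\infty$ gives the third bound. ∎

### B.4 Proof of Theorem 3.2

**Step 1: Fluctuation and Center.** Let $P(\theta)=\nabla^2\mathcal L(\Pi\theta)+\beta B$. This matrix is $\rho$-Lipschitz on $\mathbb R^d$ and satisfies $\lambda I\preceq P\preceq\beta I$. While the iterates lie in $\Theta$, define
$$n_0=0,\qquad n_{t+1}=(I-\alpha_tP(\theta_t))n_t-\alpha_t\xi_t,\qquad \tilde\theta_t=\theta_t-n_t.\tag{7}$$
Since $\|\xi_t\|\le2G$, we always have $\|n_t\|\le2G/\lambda$.

The following seminorm measures the part of a vector that can later reach the weak directions:
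$$\|u\|_\theta=\sup_{k\ge0}\|BQ(\theta)^ku\|,\qquad Q(\theta)=\frac{\beta I-P(\theta)}{\beta-\lambda/2}.$$
Note that $\|Q\|\le q:=(\beta-\lambda)/(\beta-\lambda/2)<1$. The seminorm has four properties.

1. $\|Bu\|\le\|u\|_\theta\le\|u\|$.
2. $\|(I-sP(\theta))u\|_\theta\le(1-s\lambda/2)\|u\|_\theta$ for $0\le s\le1/\beta$. This holds because $I-sP=(1-s\beta)I+s(\beta-\lambda/2)Q$.
3. $\big|\|u\|_\theta-\|u\|_{\theta'}\big|\le C\|\theta-\theta'\|\,\|u\|$. This holds because $\|Q^k-Q'^k\|\le kq^{k-1}\|Q-Q'\|$.
4. $\mathbb E_z\|\xi_z(\theta')\|_\theta\le C\sqrt{vp}$. Indeed, Assumption 2.2 gives $\operatorname{Cov}\xi_z\preceq vI$, so $\mathbb E\|BQ^k\xi_z\|^2\le vpq^{2k}$, and we sum over $k$.

**Step 2: A Bound That Holds at All Times.** Define
$$X(\theta,n,z)=\|\xi_z(\theta)\|_{\theta-n}+|\langle n,\xi_z(\theta)\rangle| .$$
We claim that, with probability at least $1-\delta$,
$$X(\theta_t,n_t,z_{i_t})\le C\varepsilon\quad\text{for every }t\text{ with }\theta_0,\dots,\theta_t\in\Theta.\tag{8}$$
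For $\|n\|\le2G/\lambda$, the function $X$ is $C$-Lipschitz in $(\theta,n)$. For fixed $(\theta,n)$, it is a $C$-Lipschitz function of $\nabla\mathcal L_z(\theta)$ with mean at most $C\sqrt{vp}$.

For $t<K$, the current source is independent of $(\theta_t,n_t)$. Assumption 2.2 and a union bound prove (8) for these times, with failure probability at most $\delta/2$.

For $t\ge K$, set $N=\lfloor K/2\rfloor\ge K/3$ and view $\theta_{t-2N+1},\dots,\theta_t$ as a run. Its indices are distinct. Let $n_t^\circ$ be obtained by restarting the recursion (7) from zero at time $t-N+1$. Contraction gives $\|n_t-n_t^\circ\|\le Ce^{-N/\ell}$.

Given the sources, $n_t^\circ$ is a $C$-Lipschitz function of the iterates in the second half of the run. To see this, move every iterate by at most $r$. Each step of (7), including its step size, then changes by at most $C\alpha r$. Earlier changes shrink by a factor of at most $1-c\alpha$ per step.

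Apply Lemma B.2 at the last time of the run only, with
$$f=s\big(X(\theta_t,n_t^\circ,z_{i_t})-C\sqrt{vp}\big)-Cs^2v .$$
It gives
$$X(\theta_t,n_t,z_{i_t})\le C\sqrt{vp}+Csv+\frac{S+2Nh+1}{s}+C\eta_N+Ce^{-N/\ell}.$$
The indices of the run depend only on $t\bmod K$. So only $K$ different variables $S$ arise, however long training lasts. By Markov's inequality, all of them are at most $\log(2K/\delta)$ with probability at least $1-\delta/2$. Choosing $s^2=(\log(2K/\delta)+2Nh+1)/v$ proves (8).

**Step 3: Three Recursions.** We work on the event (8), at times with $\theta_0,\dots,\theta_t\in\Theta^\circ$. Expanding (7) and using $2\alpha\beta\le1$ gives
$$\|n_{t+1}\|^2\le(1-\alpha_t\lambda)\|n_t\|^2+2\alpha_t\big(C\varepsilon+\alpha\|\xi_t\|^2\big).\tag{9}$$
Hence $\|n_t\|^2$ and $\|n_{t+1}\|^2$ are at most $\varsigma^2:=C(\alpha+\varepsilon)$. We take $\alpha$ and $\varepsilon$ small enough that $\varsigma,\gamma\le1/2$. Then $\tilde\theta_t,\tilde\theta_{t+1}\in\Theta$. Put
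$$g_t=\|\nabla\mathcal L(\tilde\theta_t)\|,\qquad E_t=\|n_t\|_{\tilde\theta_t},\qquad F_t=\rho_\perp\|n_t\|^2 .$$

Subtracting (7) from (1) gives $\tilde\theta_{t+1}=\tilde\theta_t-\alpha_t(\nabla\mathcal L(\tilde\theta_t)+e_t)$, where
$$e_t=\int_0^1\big(\nabla^2\mathcal L(\theta_t-sn_t)-\nabla^2\mathcal L(\theta_t)\big)n_t\,ds-\beta Bn_t .$$
Assumption 3.1 and property 1 give $\|e_t\|\le C(E_t+F_t)$. Since $\mathcal L$ is $\beta$-smooth,
$$\mathcal L(\tilde\theta_{t+1})\le\mathcal L(\tilde\theta_t)-\tfrac12\alpha_tg_t^2+C\alpha_t(E_t^2+F_t^2).\tag{10}$$

Next, replace $P(\theta_t)$ by $P(\tilde\theta_t)$ in (7), and bound the difference by Assumption 3.1. Property 2 and (8) give
$$\|n_{t+1}\|_{\tilde\theta_t}\le(1-\alpha_t\lambda/2)E_t+\alpha_t(F_t+\rho\varsigma E_t+C\varepsilon).$$
By property 3, moving the base point to $\tilde\theta_{t+1}$ costs at most $C\varsigma\alpha_t(g_t+E_t+F_t)$. For small $\varsigma$, we obtain
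$$E_{t+1}\le(1-\alpha_t\lambda/4)E_t+C\alpha_t(\varsigma g_t+F_t+\varepsilon).$$
Square this inequality, and square (9) after multiplying it by $\rho_\perp$. Convexity of the square gives
$$E_{t+1}^2\le(1-\alpha_t\lambda/4)E_t^2+C\alpha_t(\varsigma^2g_t^2+F_t^2+\varepsilon^2),\tag{11}$$
$$F_{t+1}^2\le(1-\alpha_t\lambda)F_t^2+C\alpha_t\big(\varepsilon^2+\rho_\perp^2\alpha^2\|\xi_t\|^4\big).\tag{12}$$

**Step 4: A Lyapunov Function.** Let
$$J_t=\mathcal L(\tilde\theta_t)-\mathcal L^*+C_1E_t^2+C_2F_t^2 .$$
Choose $C_1$ so that the decay in (11) dominates the $E_t^2$ term of (10). Then choose $C_2$ so that the decay in (12) dominates the $F_t^2$ terms. Finally, make $\varsigma$ small enough that the $g_t^2$ term of (11), multiplied by $C_1$, is at most $\alpha_tg_t^2/4$. Since $c\alpha\le\alpha_t\le\alpha$,
$$J_{t+1}\le J_t-c\alpha(g_t^2+E_t^2+F_t^2)+C\alpha\big(\varepsilon^2+\rho_\perp^2\alpha^2\|\xi_t\|^4\big).\tag{13}$$
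We have $J_0=\Delta_0$ and $J_T\ge0$. Summing (13) proves (4). ∎

### B.5 Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* The $yy$ block of $\nabla^2\mathcal L_z$ is $aI$, and the other blocks are bounded. So Assumption 2.1 holds with $\lambda=a/2$ and with $A_z$ a large constant multiple of the projection onto $x$. In particular, $\|n_x\|\le C\|Bn\|$ for every $n=(n_x,n_y)$.

With $m=\mathbb Em_z$, the variance decomposition gives
$$\mathcal L(x,y)=V(x)+\frac a2\|y-m(x)\|^2,\qquad V=c_0+\frac a2\sigma^2,\qquad V_{\rm train}=c_0+\frac a2\Big(1-\frac1K\Big)\sigma^2 .$$
Thus $V=V_{\rm train}+a\sigma^2/(2K)$.

The $yy$ block of $\nabla^2\mathcal L$ is constant, and its $xy$ block depends only on $x$. The left side of the inequality in Assumption 3.1 is therefore at most $C\|n_x\|\|n\|$. After enlarging $\rho$, we may take $\rho_\perp=0$.

Finally, $\nabla V=\nabla_x\mathcal L+(\partial_xm)^\top\nabla_y\mathcal L$ at every point. Since $\nabla V$ is Lipschitz,
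$$\|\nabla V(x_t)\|\le C\|\nabla\mathcal L(\tilde\theta_t)\|+C\|B(\theta_t-\tilde\theta_t)\| .$$
Now apply (4) with $\Delta_0\le GR$. ∎

*Proof of Theorem 3.4.* Since $\xi_z$ is $2\beta$-Lipschitz,
$$\|\xi_t\|^2\le2bJ_t+8\beta^2\|n_t\|^2 .\tag{14}$$
Insert this into (13). The resulting term $C\alpha^3F_t^2$ is absorbed when $\alpha$ is small. The condition on $\nabla\mathcal L$ gives $g_t^2+E_t^2+F_t^2\ge c\mu J_t$. Hence
$$J_{t+1}\le(1-c\alpha\mu)J_t+C\alpha\big(\varepsilon^2+(\rho_\perp\alpha b)^2J_t^2\big).$$
While $J_t\le\Delta_0+C\varepsilon^2/\mu$, the smallness hypothesis makes the quadratic term at most half of the decay term. By induction,
$$J_t\le e^{-c\alpha\mu t}\Delta_0+C\varepsilon^2/\mu .\tag{15}$$

By (9) and (14),
$$\|n_{t+1}\|^2\le(1-c\alpha)\|n_t\|^2+C\alpha(\alpha bJ_t+\varepsilon).$$
Since $\mu\le1$, summing this recursion gives, after decreasing $c$,
$$\|n_t\|^2\le C\alpha b\big(e^{-c\alpha\mu t}\Delta_0+\varepsilon^2/\mu\big)+C\varepsilon .$$

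A gradient step of size $\min(1/\beta,1/(2G))$ from $\tilde\theta_t$ stays in $\Theta$, so $g_t^2\le CJ_t$. Smoothness then gives $\mathcal L(\theta_t)-\mathcal L^*\le C(J_t+\|n_t\|^2)$, which proves the theorem. ∎

### B.6 Proof of Theorem 4.1

**Step 1: Cyclic Order.** Let $\Theta$ be the ball of radius 4. Assumption 2.1 holds with $A_z$ equal to three times the projection onto $x$, and with $\lambda=1/2$, $\beta=4$, $G=8$, $p=1$. Inside $\Theta$, plain SGD is the case $\tau=8$.

The disagreement $\xi_z=(-\langle z,y\rangle,-xz)$ is 4-Lipschitz in $z$, so $v=O(1/D)$ [6]. Theorem 3.4 applies with $\rho_\perp=0$, $\mu=\vartheta$, $b=2/\vartheta$ and $\Delta_0=\vartheta/2$.

For $\varepsilon\le c\vartheta$, inequality (15) gives $\mathcal L(\tilde\theta_t)\le\vartheta$, and so $\|\tilde\theta_t\|\le\sqrt2$. Then $\|\theta_{t+1}\|\le\sqrt2+\varsigma+\gamma<3$. By induction the iterates never leave $\Theta^\circ$, and Theorem 3.4 gives part 1.

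**Step 2: Reduction to Orthonormal Sources.** For a fixed order and horizon, $\mathcal L(\theta_T)$ is a bounded continuous function of the Gram matrix of $z_1,\dots,z_K$. This matrix tends to the identity in probability as $D\to\infty$. So it suffices to prove parts 2 and 3 for orthonormal sources.

Write $y_j=\langle z_j,y\rangle$ and $\bar y=\frac1K\sum_jy_j$. A step on source $k$ with effective size $s\le1/2$ is
$$x^+=(1-s\vartheta)x+sy_k,\qquad y_j^+=(1-s)y_j+sx\,1_{\{j=k\}}.\tag{16}$$
For any $\kappa\in[0,1]$, Cauchy–Schwarz gives
$$(x+\kappa\bar y)^2\le2\mathcal L\cdot(1/\vartheta+1/K)\le4\mathcal L/\vartheta .$$
By Jensen's inequality, it is enough to show that $\mathbb E(x+\kappa\bar y)\ge1$ for one such $\kappa$. This holds with equality at initialization.

**Step 3: With Replacement.** The convex cone $\{0\le y_j\le(1+\vartheta)x\text{ for all }j\}$ contains the starting point and is preserved by (16). For $j\ne k$, this follows from $x^+\ge(1-s)x$. For $j=k$, the required inequality is affine in $y_k$ for fixed $s$, and it holds at both endpoints $y_k=0$ and $y_k=(1+\vartheta)x$.

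Up to terms independent of $k$,
$$\|\nabla\mathcal L_{z_k}\|^2=y_k^2-2(1+\vartheta)xy_k .$$
On the cone this is nonincreasing in $y_k$. So the effective step size $s_k$ is nondecreasing in $y_k$. By (16), a step on source $k$ changes $x+\bar y$ by
$$s_k(y_k-\bar y)+s_k(1/K-\vartheta)x .$$
The first term has nonnegative average over $k$, by Chebyshev's sum inequality. The second is nonnegative because $K\le1/\vartheta$. Hence $\mathbb E(x+\bar y)$ never decreases.

An outer SGD step in $(0,1]$ takes a convex combination of the two endpoints of the inner loop. It preserves both the cone and the bound $\mathbb E(x+\bar y)\ge1$. This proves part 2.

**Step 4: Reshuffling.** All of $x,y_1,\dots,y_K$ stay nonnegative. Put $\kappa=(1-\alpha\vartheta)^K$ and $\omega=1-(1-\alpha)^K\ge\alpha$. Condition on the state $(x,y)$ at the start of an epoch.

Throughout the epoch, the first coordinate is at least $\kappa x$. At position $j$ the index is uniform, so the coordinate $y_k$ read by (16) has expectation at least $(1-\alpha)^j\bar y$. At the end of the epoch,
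$$\mathbb Ex^{\rm end}\ge\kappa x+\kappa\omega\bar y,\qquad \bar y^{\rm end}\ge(1-\omega)\bar y+\omega\kappa x/K .$$
Therefore
$$\mathbb E\big(x^{\rm end}+\kappa\bar y^{\rm end}\big)\ge\Big(\kappa+\frac{\omega\kappa^2}{K}\Big)x+\kappa\bar y .$$
Since $\vartheta K^2\le1/2$, we have $1-\kappa\le\alpha\vartheta K\le\alpha/(2K)\le1/8$. Thus $\kappa^2\ge1/2$, and $\omega\kappa^2/K\ge\alpha/(2K)\ge1-\kappa$. The coefficient of $x$ is at least one, so $\mathbb E(x+\kappa\bar y)$ does not decrease from one epoch to the next. This proves part 3. ∎
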